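\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\LARGE \bf Learning Hierarchical Control With a Capacity Margin\\ Under Arbitrarily Varying Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows how a fleet of capacity-constrained agents can learn task assignments when consumption changes arbitrarily between iterations. Consumption may be correlated and nonstationary. It obeys known worst-case bounds and is measured only on traveled edges. We give a hierarchical controller that always returns every agent to the depot within capacity. Over every sufficiently long window, its expected fraction of completed tasks is within $\eta$ of the best benchmark plan for that window. A benchmark plan has capacities smaller by a factor $1+\varepsilon$, obeys the same return rule, gives each task to one agent, and may re-route using a capacity gauge of fixed precision. Its worst-case consumption must be within a fixed multiple of capacity, unless it consists of fixed routes that are never interrupted. For fixed $\varepsilon$, $\eta$ and number of capacities, the window length is polynomial in the sizes of the graph, the routes and the fleet. On graphs with $n$ edges, the dependence $n^{\Theta(\log(1/\eta))}$ is optimal. With no margin, even constant accuracy can require $n^{\Omega(\log n)}$ iterations. These bounds count iterations, not computation.
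\end{abstract}

\section{Introduction}

This paper studies hierarchical learning control of agents that repeatedly leave a depot, complete tasks, and must return before exhausting capacities such as charge or time.

In \cite{source}, Vallon, Pinto, Stellato and Borrelli use Learning Model Predictive Control \cite{lmpc} at both the routing and the motion level. Their analysis rests on the property that consumption along an edge never increases from one traversal to the next, so that each measurement bounds all future ones. They leave uncertain and time-varying low-level models as open directions. In these settings the property is lost, and it is not clear that old measurements can guide the choice among exponentially many routes.

A common response is to assume a fixed distribution. The authors of \cite{companion} and \cite{lrbf} estimate its support within a parametric family and accept some probability of failure. Bandit methods learn per-edge models for energy-efficient or reliable navigation \cite{akerblom,reliable}. For independent, stationary costs, \cite{agn} and \cite{hughuge} give polynomial regret bounds for a class of problems that includes stochastic orienteering.

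Other works allow adversarial costs but require a linear objective \cite{gyorgy,audibert}. They control the average consumption of a route. The number of completed tasks depends instead on when a threshold is crossed, and hence on how the edges vary jointly. For non-polynomial rewards with aggregate feedback, the lower bounds in \cite{han} are exponential in the number of selected items. Exponential lower bounds also hold for decision processes with an unobserved context in each episode \cite{kwon}. Safety adds a further obstacle, since an agent that turns back measures nothing on the rest of its route.

We make no statistical assumption and never allow a capacity violation. The controller is compared with plans whose capacities are smaller by a factor $1+\varepsilon$, and we call $\varepsilon$ the \emph{margin}. We show that
\begin{enumerate}
\item with any fixed margin, accuracy and number of capacities, polynomially many iterations suffice to compete with all feedback policies of fixed gauge precision whose worst-case consumption is a bounded multiple of capacity (Thm.~\ref{thm:main}),
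\item the bound on worst-case consumption is unnecessary for competing with routes that are never interrupted (Thm.~\ref{thm:robust}), and
\item polynomial bounds fail if the margin vanishes or if the accuracy or gauge precision is unrestricted, even for identically distributed, independent iterations (Thm.~\ref{thm:lower}).
\end{enumerate}

The main idea is to summarize an iteration by a constant number of randomly placed measurements. The probability of such a record is a known factor, depending on the policy, times an unknown factor, depending on the environment. One run therefore evaluates many policies at once. The margin makes it rare for a safety intervention to destroy a record.

Several ingredients are classical: Poisson thinning \cite{thinning}, approximation by small samples \cite{lmm}, importance weighting across policies \cite{exp4,kmn}, online gradient descent \cite{zinkevich}, and implicit exploration \cite{ix}. Poisson approximation with a capacity margin was used in \cite{liyuan} to plan with known independent costs. Our lower bounds use limited independence, in the spirit of \cite{abi,bgp}. To our knowledge, no polynomial guarantee was known for the learning problem considered here.

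\section{Notation}
Vector inequalities hold componentwise, and $\one$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural logarithm. A \emph{window} is a fixed set of consecutive iterations.

\section{Problem Formulation}\label{sec:pf}

We describe one agent and treat fleets in Sec.~\ref{ssec:multi}. Let $G=(V,E)$ be a directed graph with $n\ge2$ edges, a depot $D$, and a nonempty task set $\mathcal T\subseteq V\setminus\{D\}$. Other nodes are waypoints, and parallel edges are allowed. An iteration starts at $D$ and ends when the agent is next at $D$.

The agent has $L$ capacity states. If $e$ is the $k$th edge traveled in iteration $r$, they evolve as
\begin{equation}\label{eq:dyn}
c_k=c_{k-1}+\theta^r_{k,e},\quad c_0=0,\quad 0\le\theta^r_{k,e}\le\bar\theta_e .
\end{equation}
The bounds $\bar\theta_e\in\mathbb R^L$ are known. The entry $\theta^r_{k,e}$ is measured only if that traversal takes place.

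\begin{assumption}\label{as}
The table $\theta^r$ is fixed at the start of iteration $r$. It may depend in any way on earlier iterations, but not on random numbers that the controller has yet to draw.
\end{assumption}

Each node $v$ has a stored return path to $D$. Let $\rho_v$ be the sum of the bounds along it, with $\rho_D=0$. For an edge $e$ into $v$, put $b_e=\bar\theta_e+\rho_v$. The \emph{return filter at level $\kappa$} admits $e$ in capacity state $c$ if
\begin{equation}\label{eq:filter}
c+b_e\le\kappa\one .
\end{equation}
The agent takes the stored return path when an edge is refused, when its policy stops, or after $H$ edges. A task is \emph{completed} if it is visited before this return begins. For $L=1$ and shortest return paths, any controller that keeps $c\le\kappa$ for all tables must obey \eqref{eq:filter}, because all unmeasured entries could equal their bounds.

We choose units so that the agent's capacity is $(1+\varepsilon)\one$, with $0\le\varepsilon<1$. Benchmarks are run at level $\kappa=1$.

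A \emph{route} is a fixed walk of at most $H$ edges from $D$. A \emph{policy with gauge precision $\lambda$} receives, after each traversal and for each capacity $l$, an independent Poisson count with mean $\lambda\theta^r_{k,e,l}$. The cumulative count divided by $\lambda$ estimates $c_{k,l}$, with standard deviation at most $\lambda^{-1/2}$ at level $1$. The policy chooses its next edge, or stops, by an arbitrary randomized function of the earlier edges and counts of the iteration.

Let $\Pi(\beta,\lambda_0)$ contain all policies with precision $\lambda_0$ whose chosen edges always satisfy
\begin{equation}\label{eq:beta}
\textstyle\sum_k\|\bar\theta_{e_k}\|_1\le\beta .
\end{equation}
It includes every route satisfying \eqref{eq:beta}, even for $\lambda_0=0$. We write $J(\pi,\theta)$ for the expected fraction of $\mathcal T$ that $\pi$ completes on table $\theta$ at level $1$.

\begin{remark}
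The parameter $\beta$ measures how conservative the bounds are. If $\theta^r_{k,e}\ge\bar\theta_e/\beta_0$ always holds, the filter at level $1$ already enforces \eqref{eq:beta} with $\beta=L\beta_0$. Then \eqref{eq:beta} does not weaken the benchmark.
\end{remark}

\section{Hierarchical Control Under Varying Consumption}

\subsection{High-level controller}
The high-level controller draws a policy from a finite set $\mathcal P$ at each iteration. Afterwards it \emph{audits} one task, drawn uniformly from $\mathcal T$ and independently of the run. It then produces either a \emph{record} $Z^r$ in a finite set $\mathcal Z$, or the empty symbol $\bot$. A record is a short description of an unsuccessful run. Policies that could have produced it are made less likely.

\subsection{Low-level controller}
Each edge represents a low-level controller that steers the agent between prescribed node states while satisfying all non-capacity constraints, as in \cite{source}. Parallel edges can represent different speeds or paths. We require only \eqref{eq:dyn} and Assumption~\ref{as}. In particular, these controllers may act on nonlinear dynamics and may themselves learn between iterations.

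\subsection{Hierarchical Control Architecture}
Alg.~\ref{alg} connects the two levels through the filter. Its vectors $a_\pi$ and set $\mathcal K$ are defined in Sec.~\ref{sec:learn}.

\begin{algorithm}
\caption{Hierarchical Learning From Records}\label{alg}
\begin{algorithmic}
\Require any $x^1\in\mathcal K$
\For{$r=1,2,\dots$}
\State Draw $\pi^r\in\mathcal P$ so that $a_{\pi^r}$ has mean $x^r$
\State Run $\pi^r$ through the filter at level $1+\varepsilon$
\State Return to the depot on the stored path
\State Audit a task and form $Z^r\in\mathcal Z\cup\{\bot\}$
\State Compute $x^{r+1}$ from \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Properties}

\begin{definition}[Iterative Feasibility]
A controller is \emph{iteratively feasible} if, for every sequence of tables, almost surely every iteration ends at $D$ with $c\le(1+\varepsilon)\one$.
\end{definition}

Monotone improvement cannot be required when conditions may worsen. We instead compare with the best policy for each window. Let $J^r$ be the fraction of tasks that the controller completes in iteration $r$.

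\begin{definition}[Window Regret]
For a window $I$,
\begin{equation*}
\Reg(I)=\E\sup_{\pi\in\Pi(\beta,\lambda_0)}\frac1{|I|}\sum_{r\in I}\big(J(\pi,\theta^r)-J^r\big).
\end{equation*}
The \emph{robust regret} $\Reg_{\rm rob}(I)$ takes the supremum instead over all routes that the filter at level $1$ interrupts in no iteration of $I$. These routes need not satisfy \eqref{eq:beta}.
\end{definition}

Both benchmarks are chosen in hindsight and evaluated on the tables that actually occurred.

\section{Learning From Short Records}\label{sec:learn}

Throughout this section, $\varepsilon\in(0,1)$, $\eta\in(0,\frac12]$, $\beta\ge1$ and $\lambda_0\ge0$.

\subsection{Parameter Calculation}
Each design below specifies $\mathcal P$, a record set with $|\mathcal Z|\le d$, and known vectors $a_\pi\in[0,1]^{\mathcal Z}$. It also specifies a vector $B^r\in[0,1]^{\mathcal Z}$, which depends on $\theta^r$ and is unknown to the controller. Let $\mathcal F^r$ comprise the earlier iterations and $\theta^r$. The designs satisfy
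\begin{equation}\label{eq:factor}
\Pb(Z^r=z\mid\mathcal F^r,\pi^r=\pi)\le a_\pi(z)B^r(z).
\end{equation}
It matters that only an inequality is needed, since the filter can suppress records.

Let $\mathcal K$ be the convex hull of $\{a_\pi:\pi\in\mathcal P\}$. With $\gamma=\eta/(8d)$ and $\alpha=\eta^2/(8d^2)$, the update is
\begin{equation}\label{eq:update}
g^r(z)=\frac{1\{Z^r=z\}}{x^r(z)+\gamma},\quad
x^{r+1}=\mathrm{Proj}_{\mathcal K}(x^r-\alpha g^r),
\end{equation}
where the projection is Euclidean.

\subsection{Policy Formulation}

\subsubsection{Probing design}
Set
\begin{equation}\label{eq:lambda}
\lambda=\max\{\lambda_0,\,16\varepsilon^{-2}\log(6L/\eta)\},\quad s=\lceil3\lambda\beta\rceil .
\end{equation}
After traveling $e$ at event $k$, the controller draws, for $l=1,\dots,L$, a Poisson number of \emph{probes} with mean $\lambda\bar\theta_{e,l}$. Each probe independently has outcome $y=1$ with probability $\theta^r_{k,e,l}/\bar\theta_{e,l}$, and $y=0$ otherwise. The controller simulates these outcomes from its measurement. The number of ones is Poisson with mean $\lambda\theta^r_{k,e,l}$, so the probes implement a gauge of precision $\lambda$.

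The \emph{trace} is the ordered list of probes $(k,e,l,y)$. Let $\hat c_{k,l}$ be the number of ones for capacity $l$ up to event $k$, divided by $\lambda$. The set $\mathcal P$ contains all deterministic rules that choose the next edge, or stop, given the earlier edges and a trace of length at most $s$.

The \emph{virtual run} of $\pi\in\mathcal P$ follows $\pi$ on the table $\theta^r$ for at most $H$ edges. It ignores \eqref{eq:filter} and has two other stopping rules:
\begin{itemize}
\item It stops before an edge $e$ if $\hat c+b_e\not\le(1+\varepsilon/2)\one$.
\item It stops after an edge whose probes would bring the total above $s$. Those probes are discarded.
\end{itemize}
The agent follows the virtual run until that run ends or the filter at level $1+\varepsilon$ refuses an edge. In the second case we say that the run is \emph{cut}. If the run is not cut and misses the audited task, $Z^r$ is its final trace. Otherwise $Z^r=\bot$. We may take $d=(2nHL+1)^s$.

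For a trace $z$, let $B^r(z)$ be the product of the probabilities of its outcomes under $\theta^r$. To define $a_\pi(z)$, simulate the virtual run with the outcomes read in order from $z$, abandoning the simulation if they run out. Then $a_\pi(z)$ is the probability that the simulation ends with trace $z$ and misses the audited task. This number does not involve $\theta^r$.

The probability of any realization of the virtual run is a product of Poisson weights and outcome probabilities. For all realizations with final trace $z$, the outcome probabilities multiply to $B^r(z)$. Summing the remaining factors gives
\begin{equation}\label{eq:exact}
\Pb(\text{virtual trace }z,\ \text{task missed})=a_\pi(z)B^r(z).
\end{equation}
Cutting only removes records, so \eqref{eq:factor} holds.

\subsubsection{Robust design}
Here $\mathcal P$ contains the routes whose edges all satisfy $b_e\le\one$. Set
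\begin{equation}\label{eq:p}
p=\big\lceil3\varepsilon^{-1}\log\big(8L/(\varepsilon\eta)\big)\big\rceil .
\end{equation}
Let $\tau_l(e)$ be the least multiple of $\varepsilon/2$ that is at least $1-b_{e,l}$. It takes at most $4/\varepsilon$ values.

Suppose that the filter refuses edge $e_k$, and let $l$ be the first capacity responsible. With $\tau=\tau_l(e_k)$,
\begin{equation}\label{eq:over}
c_{k-1,l}>1+\varepsilon-b_{e_k,l}>\tau+\varepsilon/2 .
\end{equation}
Draw $p$ events $k_1,\dots,k_p<k$ independently, with probabilities proportional to their consumption of capacity $l$. The record is
\begin{equation*}
z=\big(l,\tau,(k_1,e_{k_1}),\dots,(k_p,e_{k_p})\big).
\end{equation*}
Put $a_\pi(z)=1$ if $\pi$ uses these edges at these events and, after all of them, an edge $e$ with $\tau_l(e)=\tau$. Put $a_\pi(z)=0$ otherwise, and let
\begin{equation*}
B^r(z)=\prod_{i=1}^p\min\Big\{1,\frac{\theta^r_{k_i,e_{k_i},l}}{\tau+\varepsilon/2}\Big\}.
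\end{equation*}

If the route is not interrupted but omits the audited task, the record is a special symbol $z_0$. Here $B^r(z_0)=1$, and $a_\pi(z_0)$ is the fraction of tasks that $\pi$ omits. In the remaining case $Z^r=\bot$. Inequality \eqref{eq:over} gives \eqref{eq:factor}, and we may take $d=5L\varepsilon^{-1}(nH)^p$.

\subsection{Multi-Agent Formulation}\label{ssec:multi}
For $M$ agents, a fleet policy gives each task an \emph{owner} and each agent its own policy. A task counts when its owner completes it. Ownership is fixed within an iteration, and each agent reads only its own gauge. The benchmarks range over all ownership maps and all choices of benchmark policies for the agents. Each agent may have its own table, subject jointly to Assumption~\ref{as}.

The controller draws an entire fleet policy and audits one task. The owner of that task forms a record as above and tags it with its index $m$. The vector $B^r(m,\cdot)$ is computed from the table of agent $m$. The vector $a_\pi(m,\cdot)$ is the single-agent vector for the tasks owned by $m$, multiplied by the fraction of tasks that $m$ owns. Thus \eqref{eq:factor} and \eqref{eq:exact} still hold, and $d$ is multiplied by $M$.

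\subsection{Properties}

\begin{theorem}[Iterative Feasibility]\label{thm:feas}
Alg.~\ref{alg} is iteratively feasible with either design.
\end{theorem}

\begin{proof}
Until the return begins, an agent at node $v$ satisfies $c+\rho_v\le(1+\varepsilon)\one$. This holds initially, and \eqref{eq:dyn} and \eqref{eq:filter} give it after each admitted edge. The return begins after at most $H$ edges and consumes at most $\rho_v$.
\end{proof}

We next show that the update produces records almost as rarely as the best policy would.

\begin{lemma}\label{lem:ogd}
Suppose that \eqref{eq:factor} holds. For every window $I$ of length $R\ge128d^3/\eta^3$,
\begin{equation*}
\frac1R\sum_{r\in I}\Pb(Z^r\ne\bot)\le
\E\min_{a\in\mathcal K}\frac1R\sum_{r\in I}\langle a,B^r\rangle+\frac\eta2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $P^r(z)=\Pb(Z^r=z\mid\mathcal F^r)$ and $\bar g^r=\E[g^r\mid\mathcal F^r]$. Averaging \eqref{eq:factor} over $\pi^r$ gives $P^r(z)\le x^r(z)B^r(z)\le x^r(z)$. Hence $\bar g^r\le B^r$, and
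\begin{align}
\langle x^r,\bar g^r\rangle&=\sum_zP^r(z)-\sum_z\frac{\gamma P^r(z)}{x^r(z)+\gamma}\nonumber\\
&\ge\Pb(Z^r\ne\bot\mid\mathcal F^r)-\gamma d,\label{eq:bias}\\
\E[\|g^r\|^2\mid\mathcal F^r]&\le\sum_z\frac{x^r(z)}{(x^r(z)+\gamma)^2}\le\frac d{4\gamma}=\frac{2d^2}\eta .\label{eq:var}
\end{align}
Projection does not increase the distance to any $a\in\mathcal K$, so
\begin{equation*}
2\alpha\langle x^r-a,g^r\rangle\le\|x^r-a\|^2-\|x^{r+1}-a\|^2+\alpha^2\|g^r\|^2 .
\end{equation*}
Sum over $I$ and use $\mathcal K\subseteq[0,1]^{\mathcal Z}$ and $\bar g^r\le B^r$. For all $a\in\mathcal K$ simultaneously,
\begin{align*}
\sum_r\langle x^r,g^r\rangle\le{}&\sum_r\langle a,B^r\rangle+\frac d{2\alpha}+\frac\alpha2\sum_r\|g^r\|^2\\
&+\sqrt d\,\Big\|\sum_r(g^r-\bar g^r)\Big\| .
\end{align*}
The vectors $g^r-\bar g^r$ are martingale differences. By \eqref{eq:var}, the last norm has expectation at most $(2Rd^2/\eta)^{1/2}$. Minimize over $a$, take expectations, apply \eqref{eq:bias}, and divide by $R$. The error is at most
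\begin{equation*}
\gamma d+\frac d{2\alpha R}+\frac{\alpha d^2}\eta+\sqrt{\frac{2d^3}{\eta R}},
\end{equation*}
and each of these four terms is at most $\eta/8$.
\end{proof}

The next lemma says that the virtual stopping test almost always lies between the filters at levels $1$ and $1+\varepsilon$. Its bound does not depend on the route length.

\begin{lemma}\label{lem:gauge}
Fix a table and a capacity $l$, and choose edges by any randomized rule based on earlier probes. Each of the following events has probability at most $\eta/(6L)$:
\begin{enumerate}
\item[(i)] for some $k$, $\hat c_{k,l}>c_{k,l}+\varepsilon/2$ and $c_{k,l}\le1$;
\item[(ii)] for some $k$, $c_{k,l}>\hat c_{k,l}+\varepsilon/2$ and $\hat c_{k,l}\le1+\varepsilon/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past and the chosen edge, the increment of $\lambda\hat c_{k,l}$ is Poisson, and its mean is the increment of $\lambda c_{k,l}$. For every real $t$, therefore,
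\begin{equation*}
W_k(t)=\exp\big(\lambda[t\hat c_{k,l}-(e^t-1)c_{k,l}]\big)
\end{equation*}
is a nonnegative martingale starting at one. Take $t=\varepsilon/4$. In case (i), the bound $e^t-1-t\le t^2$ gives
\begin{equation*}
\log W_k(t)\ge\lambda(t\varepsilon/2-t^2)=\lambda\varepsilon^2/16 .
\end{equation*}
In case (ii), we use $1-e^{-t}\ge t-t^2/2$ and $\hat c_{k,l}+\varepsilon/2\le2$:
\begin{align*}
\log W_k(-t)&\ge\lambda\big[(\hat c_{k,l}+\varepsilon/2)(t-t^2/2)-t\hat c_{k,l}\big]\\
&\ge\lambda(t\varepsilon/2-t^2)=\lambda\varepsilon^2/16 .
\end{align*}
By Ville's inequality, such a martingale ever reaches a value $w$ with probability at most $1/w$. The claim follows from \eqref{eq:lambda}.
\end{proof}

\begin{theorem}[Window Optimality]\label{thm:main}
Under Assumption~\ref{as}, Alg.~\ref{alg} with the probing design and $M$ agents satisfies $\Reg(I)\le\eta$ for every window of length at least
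\begin{align*}
R_0&=128\,\eta^{-3}M^3(2nHL+1)^{3s}\\
&=M^3(nHL)^{O(\beta\lambda_0+\beta\varepsilon^{-2}\log(L/\eta))}.
\end{align*}
\end{theorem}

\begin{proof}
The estimates on runs below apply to the owner of the audited task, conditionally on that task. They therefore do not depend on $M$.

First consider the controller. If its run is cut at edge $e$, then for some $l$
\begin{equation*}
c_l+b_{e,l}>1+\varepsilon,\qquad\hat c_l+b_{e,l}\le1+\varepsilon/2 .
\end{equation*}
This implies event (ii) of Lemma~\ref{lem:gauge}, so a cut has probability at most $\eta/6$. A missed audit implies a cut or a record. Thus
\begin{equation}\label{eq:learner}
1-\E J^r\le\Pb(Z^r\ne\bot)+\eta/6 .
\end{equation}

Now consider $\pi\in\Pi(\beta,\lambda_0)$. Its gauge is obtained from the probes by keeping each outcome $y=1$ with probability $\lambda_0/\lambda$. Fixing these coins and the policy's own randomness gives an element of $\mathcal P$. Hence $\pi$ has an averaged vector $a_\pi\in\mathcal K$, independent of the table. By \eqref{eq:exact}, $\langle a_\pi,B^r\rangle$ is the probability that its virtual run misses the audited task.

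Run $\pi$ on $\theta^r$ with no filter and no limit on probes. Its run at level $1$ and its virtual run are both initial segments of this run. The virtual run can be the shorter one for only two reasons.

The first is that it refuses an edge that the filter at level $1$ admits. This implies event (i) of Lemma~\ref{lem:gauge} for some $l$, and has probability at most $\eta/6$.

The second is that the total number $X$ of probes exceeds $s$. The Poisson moment formula, applied successively to the edges, gives
\begin{equation*}
\textstyle\E\exp\big(X-(e-1)\lambda\sum_k\|\bar\theta_{e_k}\|_1\big)=1 .
\end{equation*}
By \eqref{eq:beta} and Markov's inequality, $\Pb(X>s)\le e^{2\lambda\beta-s}\le e^{-\lambda}\le\eta/6$.

Consequently, for every benchmark policy and every table,
\begin{equation}\label{eq:bench}
\langle a_\pi,B^r\rangle\le1-J(\pi,\theta^r)+\eta/3 .
\end{equation}
Combining \eqref{eq:learner}, Lemma~\ref{lem:ogd} and \eqref{eq:bench} gives $\Reg(I)\le\eta/6+\eta/2+\eta/3=\eta$.
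\end{proof}

\begin{theorem}[Robust Window Optimality]\label{thm:robust}
Under Assumption~\ref{as}, Alg.~\ref{alg} with the robust design and $M$ agents satisfies $\Reg_{\rm rob}(I)\le\eta$ for every window of length at least
\begin{equation*}
128\Big(\frac{5ML(nH)^p}{\varepsilon\eta}\Big)^3=M^3(nH)^{O(\varepsilon^{-1}\log(L/(\varepsilon\eta)))}.
\end{equation*}
\end{theorem}

\begin{proof}
Every missed audit produces a record, so $1-\E J^r\le\Pb(Z^r\ne\bot)$.

Let $\pi$ be a route that is not interrupted at level $1$ on $\theta^r$. Then $\pi\in\mathcal P$. Fix $(l,\tau)$, and let $e_k$ be the last edge of $\pi$ with $\tau_l(e_k)=\tau$. If there is none, $a_\pi$ vanishes on all records of type $(l,\tau)$. Otherwise the consumption of $\pi$ before $e_k$ satisfies
\begin{equation*}
c_{k-1,l}\le1-b_{e_k,l}\le\min\{1,\tau\}.
\end{equation*}
Summing over the $p$ events in a record, the records of this type contribute at most
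\begin{equation*}
\Big(\frac{c_{k-1,l}}{\tau+\varepsilon/2}\Big)^p\le(1+\varepsilon/2)^{-p}\le e^{-p\varepsilon/3}
\end{equation*}
to $\langle a_\pi,B^r\rangle$. There are at most $4L/\varepsilon$ types, so by \eqref{eq:p} they contribute at most $\eta/2$ together. Adding the record $z_0$ gives
\begin{equation*}
\langle a_\pi,B^r\rangle\le1-J(\pi,\theta^r)+\eta/2 .
\end{equation*}
For a fleet, average this inequality over the agents, weighted by the fractions of tasks they own. Lemma~\ref{lem:ogd} completes the proof.
\end{proof}

\begin{remark}[Computation]
Planning with known consumption already contains the NP-hard orienteering problem, and we claim no general bound on running time. The probing design is tractable for one agent if $G$ without the depot is acyclic, or if there is a single task. The virtual run is then described by its event index, node, trace and number of completed tasks. The set $\mathcal K$ is a linear image of the flow polytope on these states, with weight one on each probe outcome. Thus \eqref{eq:update} is a convex quadratic program of size polynomial in $d$, $n$ and $H$. Normalizing the outgoing flows at each state gives the randomized policy.
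\end{remark}

\section{Examples Establishing Lower Bounds}

The examples have one agent, one capacity and one task, with $H=n$ and $\beta=4$. The tables are independent and identically distributed across iterations. The bounds apply to every iteratively feasible controller.

\subsection{Task Graph}
For integers $N\ge1$, $u\ge3$ and $w\ge2$, the graph $G(N,u,w)$ is a chain of $N$ stages from the depot to the task. Put $T_j=u^{j-N}$ and $K=2u$.

Stage $j$ consists of $K$ consecutive layers. Each layer has $w$ parallel edges with bound $T_j/u$. For $j<N$, a single edge with bound $T_{j+1}-T_j$ joins stage $j$ to stage $j+1$. Each node of stage $j$ other than $D$ has a return edge with bound $1-T_j$, which is its stored return path. Thus $n\le NK(w+2)$, and the bounds along the chain sum to at most $2\sum_jT_j+1\le4$.

A layer edge is either \emph{costly} and consumes its bound, or consumes nothing. All other edges consume nothing.

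The bounds along every path from stage $j$ back to $D$ sum to at least $1-T_j$. An iteratively feasible controller therefore enters a layer edge of stage $j$ only if
\begin{equation}\label{eq:must}
c+T_j/u\le T_j+\varepsilon .
\end{equation}
Otherwise, raising the unmeasured entries of that table to their bounds would cause a violation.

\subsection{Consumption Model}
Under the reference law $\Pb_0$, layer edges are costly independently with probability $q$. Let $\nu$ be a law on $\{0,1\}^K$ under which any $p$ coordinates are independent Bernoulli$(q)$ variables.

A \emph{planted route} $\sigma$ selects one edge in each layer. Under $\Pb_\sigma$, the indicators of its costly edges have law $\nu$ in each stage. The stages are independent, and all other edges remain independent as under $\Pb_0$. Parallel edges thus have identical marginal distributions.

\begin{lemma}\label{lem:hide}
Suppose that under $\Pb_0$ a controller misses the task with probability at least $f$ in each iteration. Let $h=RN\binom K{p+1}w^{-(p+1)}\le1$. Then for some $\sigma$, the expected fraction of misses in the first $R$ iterations under $\Pb_\sigma$ is at least $(1-h)f$.
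\end{lemma}

\begin{proof}
Fix a transcript of the edges traveled and values measured in $R$ iterations. It has equal probability under $\Pb_\sigma$ and $\Pb_0$ unless some iteration uses $p+1$ edges of $\sigma$ in one stage. An iteration uses at most one edge per layer. By a union bound, the exception holds for at most a fraction $h$ of all $\sigma$. The probability of the transcript, averaged over $\sigma$, is therefore at least $1-h$ times its probability under $\Pb_0$. Multiply by its fraction of misses and sum over transcripts.
\end{proof}

\begin{lemma}\label{lem:code}
Let $p\ge1$, $u=3p+1$ and $q=2^{-10}$. There is a law $\nu$ as above that never has more than $u-2$ ones. With this law, the planted route is never interrupted at level $1$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field with $Q=2^{10}$ elements. Draw $v_i\in\mathbb F^{2p}$ and $y_i\in\mathbb F$ uniformly and independently for $i\le K$, and note that $K\le8p$.

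Some $p$ of the $v_i$ are linearly dependent with probability at most $2^KQ^pQ^{-2p}\le4^{-p}$. Some $\xi\in\mathbb F^{2p}$ solves $3p$ of the equations $v_i^\top\xi=y_i$ with probability at most $Q^{2p}2^KQ^{-3p}\le4^{-p}$. Fix a draw for which neither happens. Let $\nu$ be the law of the indicators of these equations for uniform $\xi$. Any $p$ indicators are independent Bernoulli$(q)$, and at most $3p-1=u-2$ equal one.

By induction, the planted route enters stage $j$ with $c\le T_j/u$ and has $c\le(u-1)T_j/u$ throughout that stage. Its layer edges have $b_e=1-(u-1)T_j/u$, and the joining edge has $b_e=1-T_j$. All are admitted. It leaves with $c\le T_j=T_{j+1}/u$, which closes the induction.
\end{proof}

\subsection{Results}

\begin{theorem}[Lower Bounds]\label{thm:lower}
In each case below there is a graph on which every iteratively feasible controller has the stated regret on $I=\{1,\dots,R\}$, for some distribution of the tables. The integers $p\ge1$ and $w\ge2$ are arbitrary.
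\begin{enumerate}
\item[(a)] \emph{Accuracy.} For any $\varepsilon<1$, the graph has $n\le8p(w+2)$, and both regrets are at least $2^{-80p-1}$ whenever $R\le(w/256)^p$.
\item[(b)] \emph{No margin.} For $\varepsilon=0$, the graph has $n\le2^{168p}$, and both regrets are at least $1/2$ whenever $R\le2^{75p^2}$. Constant accuracy thus requires $n^{\Omega(\log n)}$ iterations.
\item[(c)] \emph{Small margin.} For odd $u\ge3$ and $\varepsilon<1/u$, the graph has $n\le2u(w+2)$, and $\Reg(I)\ge1/(8\sqrt u)$ whenever $R\le w^{2u-1}/(8u^{3/2})$.
\item[(d)] \emph{Gauge precision.} For $\varepsilon<1$ and $\lambda_0\ge2p\log(8p)$, the graph has $n\le p(w+16)$, and $\Reg(I)\ge1/4$ whenever $R\le w^p/4$.
\end{enumerate}
Cases (a)--(c) hold already for $\lambda_0=0$.
\end{theorem}

\begin{proof}
Under $\Pb_0$, each layer that the agent travels is costly with probability $q$ independently of the past, whichever edge is chosen.

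(a) Use $G(1,3p+1,w)$ and the law of Lemma~\ref{lem:code}. The planted route always completes the task. A controller cannot pass $K$ costly layers, since they consume $2>1+\varepsilon$. Hence we may take $f=2^{-80p}\le q^K$. Also $h\le R(256/w)^p/w\le1/2$. Lemma~\ref{lem:hide} gives the claim.

(b) Use the same law with $N=2^{80p+1}$ and $w=4N$. Then $n\le8pN(w+2)\le2^{168p}$. By \eqref{eq:must} with $\varepsilon=0$, the agent cannot pass a stage in which all its layers are costly. We may therefore take $f=1-e^{-2}$, since $(1-2^{-80p})^N\le e^{-2}$. Moreover $R\le2^{75p^2}\le(w/256)^p$, so $h\le N/w=1/4$. The fraction of misses is at least $\frac34(1-e^{-2})>\frac12$, while the planted route never misses.

(c) Use $G(1,u,w)$ with $q=1/2$, and put $t=u-1$, which is even. Let $\nu$ be uniform subject to even parity of the first $2t+1$ coordinates. Any $K-2$ coordinates are independent.

By \eqref{eq:must}, the controller enters the last layer only if at most $t$ of the first $2t+1$ layers were costly. Thus we may take $f=1/2$. The planted route passes the filter exactly under the same condition, which has probability
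\begin{align*}
&2^{-(2t+1)}\sum_{i\le t}\big(1+(-1)^i\big)\binom{2t+1}i\\
&\qquad=\frac12+2^{-(2t+1)}\binom{2t}t\ge\frac12+\frac1{4\sqrt u}.
\end{align*}
Here we used $\binom{2t}t\ge4^t/(2\sqrt t)$. Lemma~\ref{lem:hide}, with $K-2$ in place of $p$, has $h=2uR/w^{2u-1}\le1/(4\sqrt u)$. The regret is at least $1/(4\sqrt u)-h/2\ge1/(8\sqrt u)$.

(d) Use $p$ layers of $w$ parallel edges with bound $1/(2p)$, each costly independently with probability $1/2$. They lead to a fork with two branches, labeled $0$ and $1$. Each branch reaches the task through four edges with bound $1/2$. Every node other than $D$ has a return edge with bound zero.

A bit $Y$ labels the branch that consumes nothing. The other branch consumes its bounds and cannot be completed. Under $\Pb_0$, let $Y$ be an independent fair bit, so that $f=1/2$. Under $\Pb_\sigma$, let $Y$ be the parity of the number of costly planted edges. A transcript has the same probability under both laws unless one iteration uses all $p$ planted edges. The proof of Lemma~\ref{lem:hide} applies with $h=R/w^p\le1/4$. For some $\sigma$, the controller's success rate is thus at most $5/8$.

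The benchmark follows $\sigma$, calls a layer costly if its gauge count is positive, and takes the branch given by the resulting parity. It satisfies \eqref{eq:beta}. It errs with probability at most $pe^{-\lambda_0/(2p)}\le1/8$, and otherwise all its edges are admitted at level $1$. Its success rate is at least $7/8$.
\end{proof}

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$, $L=M=1$, $\beta=4$, $\lambda_0=0$ and $H=n$. Let $R^\star(n,\eta)$ be the least $R$ such that every instance with at most $n$ edges has an iteratively feasible controller with regret at most $\eta$ on $\{1,\dots,R\}$, for all consumption satisfying Assumption~\ref{as}. For either notion of regret, large $n$, and $2^{-\sqrt n}\le\eta\le2^{-82}$,
\begin{equation*}
R^\star(n,\eta)=n^{\Theta(\log(1/\eta))},
\end{equation*}
with constants depending only on $\varepsilon$.
\end{corollary}

\begin{proof}
Thms.~\ref{thm:feas}--\ref{thm:robust} give the upper bound. For the lower bound, apply Thm.~\ref{thm:lower}(a) with $p=\lfloor(\log_2(1/\eta)-2)/80\rfloor$ and $w=\lfloor n/(8p)\rfloor-2$. Then $2^{-80p-1}>\eta$, and $w/256\ge n^{1/4}$ for large $n$.
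\end{proof}

\section{Conclusion}
This paper gave a hierarchical learning controller that needs neither decreasing consumption nor a statistical model of it. Known worst-case bounds guarantee the return of every agent. For fixed accuracy and number of capacities, any fixed margin then permits polynomial learning of the best uninterrupted routes, and of the best feedback policies with fixed $\beta$ and gauge precision. Without a margin, neither is possible in general.

The polynomial has large degree, and Thm.~\ref{thm:lower} shows that the degree must grow as $\eta$ or $\varepsilon$ decreases or as $\lambda_0$ increases. Two gaps remain. The dependence of the degree in Thm.~\ref{thm:main} on the margin is quadratic in $1/\varepsilon$, whereas our lower bound, at accuracy of order $\sqrt\varepsilon$, is linear. We also do not know whether the dependence on $\beta$ can be removed when the benchmark is sometimes interrupted.

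\end{document}
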